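\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{Collapsible and variation independent parameterizations of categorical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Log-linear parameters are variation independent but are subject to Simpson's paradox. Linear contrasts of the cell probabilities avoid the paradox but restrict each other's ranges. This paper asks when a parameterization can have both advantages, that is, when its continuous real components can be variation independent while each of them is collapsible. A convex model of dimension $d$ is shown to have such a parameterization if and only if its closure is a limit of combinatorial $d$-cubes. For the model of all positive distributions on a table, the limiting level sets of every such parameterization are organized by a binary tree on the cells, and the parameterizations made of ratios of linear functions are listed completely. Finally, two treatments with a categorical response are compared. All such systems of effect parameters which vanish in the absence of an effect and are variation independent of the baseline distribution are found explicitly. They include a generalization of the switch relative risk to ordinal responses.
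\end{abstract}

{\small Keywords: collapsibility, variation independence, Simpson's paradox, parameterization, combinatorial cube, switch relative risk}

\section{Introduction}

Two requirements are often made of the parameters of a categorical distribution. One is variation independence: each parameter may take any of its values, whatever the values of the others. The parameters can then be interpreted separately, and separate regression models for them never contradict each other. The other is collapsibility: a value shared by all strata is also the value in the pooled population (Whittemore, 1978; Greenland, Robins and Pearl, 1999). For a continuous parameter, this implies that the pooled value lies between the values in the strata, so that Simpson's paradox cannot occur.

The two requirements tend to conflict. Rudas (2015) studied parameters of association in binary tables, under assumptions of monotonicity and symmetry. He proved that those which depend on the conditional distributions only, as the odds ratio does, can change sign upon collapsing, and that those which never do so agree in sign with a linear contrast. He also showed that the contrasts of all marginal tables parameterize the distribution. These contrasts are not variation independent. Marginal log-linear parameters are variation independent under a decomposability condition (Bergsma and Rudas, 2002), but they are not collapsible in general.

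The same conflict is familiar in epidemiology. The relative risk and the risk difference are collapsible, but their ranges depend on the baseline risk. Richardson, Robins and Wang (2017) obtained variation independence by pairing them with the odds product, which is not collapsible. For a binary response, the switch relative risk (van der Laan, Hubbard and Jewell, 2007) is both collapsible and variation independent of the baseline risk (Huitfeldt et al., 2022). Existing characterizations of collapsibility deal with one parameter at a time. For instance, Kenah (2025) showed that a measure comparing two risks is collapsible exactly when its contour lines are straight.

The present paper considers whole parameterizations. It asks which models can be parameterized so that both requirements hold, and what the parameters must then look like. The parameters are assumed to be continuous, but no functional form or symmetry is imposed. The properties are formulated in Section 2.

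Section 3 answers the first question for all convex models. Such a parameterization exists if and only if the closure of the model is a limit of polytopes combinatorially equivalent to a cube. Among simple polytopes, exactly the combinatorial products of simplices qualify. The second question is then studied for tables of joint or conditional probabilities. In every such parameterization, the limiting level sets come from binary trees on the cells. If the parameters are ratios of linear functions, this describes them completely. It follows that a joint distribution has no such parameterization containing two marginal probabilities, and that no collapsible nuisance parameter can replace the odds product.

Section 4 deals with the comparison of two treatments when the response has any finite number of categories. It determines all systems of collapsible effect parameters which identify the effect, vanish when there is none, and are variation independent of each other and of the baseline. The solutions describe flows of probability along a tree on the response categories. Section 5 discusses the use and the limits of the results.

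\section{Some properties of parameterizations}

A \emph{model} is a bounded convex set $K$ of vectors of probabilities, which is open in its affine hull $E$ and has dimension $d\ge1$. Its closure is denoted by $\bar K$. Examples are the set of all positive distributions on a table, the set of those with given marginals, and the set of all positive conditional distributions of a response given the treatment. A \emph{parameter} is a continuous real function on $K$.

If $p$ and $q$ describe two strata of a further variable, with weights $\lambda$ and $1-\lambda$, then collapsing over this variable gives $\lambda p+(1-\lambda)q$. For conditional distributions, this means that the same weights are used in all treatment groups, as happens under randomization or standardization.

\textbf{Property 1.} The parameter $\theta$ is \emph{collapsible} if, for every real $c$, the sets $\{\theta<c\}$, $\{\theta=c\}$ and $\{\theta>c\}$ are convex. \hfill\qed

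Thus $\theta-c$ is directionally collapsible for every reference value $c$. It is enough to require the convexity of the sets $\{\theta=c\}$, which is collapsibility in the usual sense. Indeed, a continuous function on a segment with connected level sets is monotone.

\textbf{Property 2.} The parameters $\theta_1,\dots,\theta_d$ form a \emph{variation independent parameterization} if $\theta=(\theta_1,\dots,\theta_d)$ is a homeomorphism of $K$ onto a product $J_1\times\dots\times J_d$ of open intervals. \hfill\qed

A parameterization with Property 2, all components of which have Property 1, will be called a \emph{CVI parameterization}, for collapsible and variation independent.

\textbf{Example 1.} In a $2\times2$ table, the probabilities $p_{1+}$, $p_{+1}$ and the odds ratio have Property 2, but the odds ratio is not collapsible. If it is replaced by $p_{11}-p_{12}-p_{21}+p_{22}$, all three parameters are collapsible. Property 2 is then lost, because $p_{1+}=p_{+1}=0.9$ forces the contrast to exceed $0.6$. On the other hand,
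\[
p_{11}-p_{12}-p_{21}+p_{22},\qquad p_{11}/p_{22},\qquad p_{12}/p_{21}
\]
is a CVI parameterization. \hfill\qed

The first lemma is well known, for example from the theory of preferences with the betweenness property (Dekel, 1986).

\textbf{Lemma 1.} Let the parameter $\theta$ be collapsible and map open sets to open sets. Then for every value $t$ of $\theta$ there is an affine function $\ell_t$, unique up to a positive factor, such that $\sgn(\theta-t)=\sgn\ell_t$ on $K$.

\textbf{Proof.} The sets $\{\theta<t\}$ and $\{\theta>t\}$ are nonempty, open, convex and disjoint. So some affine $\ell_t$ is negative on the first and positive on the second. Since $\theta$ is an open map, every point with $\theta=t$ is in the closure of both sets, and $\ell_t$ vanishes there. A hyperplane meeting $K$ is determined by its intersection with $K$, which gives uniqueness. \hfill\qed

Lemma 1 applies to each component $\theta_i$ of a CVI parameterization. Fix a norm on the space of affine functions on $E$, and scale the resulting functions $\ell_{i,t}$ to have norm $1$. Let $L_i$ be any limit point of $\ell_{i,t}$ as $t\to\inf J_i$, and let $M_i$ be any limit point of $-\ell_{i,t}$ as $t\to\sup J_i$. These, and their positive multiples, are called \emph{boundary forms} of $\theta_i$. They describe the limiting positions of its level sets.

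A \emph{ratio parameter} is a strictly monotone continuous function of a ratio of two affine functions, the denominator being positive on $K$. Probabilities, conditional probabilities, odds, relative risks and linear contrasts are of this kind. Every ratio parameter is collapsible. If $L$ and $M$ are positive on $K$ and $L/M$ takes all positive values, then $L$ and $M$ are its boundary forms.

A \emph{combinatorial cube} is a polytope in $E$ which has the same face lattice as $[0,1]^d$. The next lemma shows that its points can be recovered from $d$ ratios by a multilinear formula. The sign argument in the proof is of a kind familiar from the theory of $P$-matrices. For $S\subseteq\{1,\dots,d\}$, write $r^S=\prod_{i\in S}r_i$.

\textbf{Lemma 2.} Let $Q$ be a combinatorial cube, with pairs of opposite facets defined by $L_i\ge0$ and $M_i\ge0$, $i=1,\dots,d$. Let $x_S$ be the vertex where $M_i=0$ for $i\in S$ and $L_i=0$ for $i\notin S$. There are weights $w_S>0$ such that, for every $r\in(0,\infty)^d$, the point
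\begin{equation}\label{X}
X(r)=\frac{\sum_S w_S\,r^S x_S}{\sum_S w_S\,r^S}
\end{equation}
is the only solution in $E$ of the equations $L_i=r_iM_i$, $i=1,\dots,d$.

\textbf{Proof.} Identify $E$ with a hyperplane $\{\sigma=1\}$ of $\mathbb R^{d+1}$, so that affine functions become linear forms. Define the vector $V(r)$ by
\[
f(V(r))=\det(L_1-r_1M_1,\dots,L_d-r_dM_d,f)\quad\text{for all linear forms }f.
\]
By multilinearity, $V(r)=\sum_S r^Sv_S$, where $v_S$ is defined in the same way from the rows $-M_i$, $i\in S$, and $L_i$, $i\notin S$. These rows are linearly independent and vanish at $x_S$. Hence $v_S=w_Sx_S$ with $w_S=\sigma(v_S)\neq0$.

Let $i\notin S$ and $S'=S\cup\{i\}$. The determinants defining $v_S$ and $v_{S'}$ share $d-1$ of their first $d$ rows, and the common kernel of these rows is spanned by $x_S$ and $x_{S'}$. As a function of its $i$th row $g$ and its last row $f$, the determinant therefore equals
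\[
\kappa\,[\,g(x_S)f(x_{S'})-g(x_{S'})f(x_S)\,]
\]
for a constant $\kappa$. Taking $f=\sigma$, and $g=L_i$ or $g=-M_i$, gives
\[
w_S=-\kappa L_i(x_{S'}),\qquad w_{S'}=-\kappa M_i(x_S).
\]
Both $L_i(x_{S'})$ and $M_i(x_S)$ are positive. So all the $w_S$ have the same sign, which may be taken to be positive after replacing $V$ by $-V$.

For positive $r$, it follows that $\sigma(V(r))>0$. In particular $V(r)\ne0$, so the forms $L_i-r_iM_i$ are independent, and their common kernel is the line through $V(r)$. This line meets $E$ in $X(r)$. \hfill\qed

\section{Collapsibility together with variation independence}

The first theorem identifies the models which have a CVI parameterization. It also shows that any such parameterization, whatever its functional form, gives rise to one made of ratios. Limits of compact sets are meant in the Hausdorff distance.

\textbf{Theorem 1.} For a model $K$, the following are equivalent.

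(a) $K$ has a CVI parameterization.

(b) $K$ has a CVI parameterization consisting of ratio parameters.

(c) $\bar K$ is a limit of combinatorial cubes.

\noindent Further, let $L_i,M_i$, $i=1,\dots,d$, be any boundary forms of any CVI parameterization of $K$. Then

(i) $L_i$ and $M_i$ are positive on $K$, and $(L_1/M_1,\dots,L_d/M_d)$ is a homeomorphism of $K$ onto $(0,\infty)^d$;

(ii) $\bar K$ is a polytope with at most $2^d$ vertices, and for every vertex and every $i$, at least one of $L_i$ and $M_i$ vanishes at that vertex;

(iii) every facet of $\bar K$ is the zero set in $\bar K$ of some $L_i$ or $M_i$, so there are at most $2d$ facets.

\textbf{Proof.} Clearly (b) implies (a). Assume (a). Choose $a_i^n\downarrow\inf J_i$ and $b_i^n\uparrow\sup J_i$, with $a_i^n<b_i^n$, such that
\[
L_i^n=\ell_{i,a_i^n}\to L_i,\qquad M_i^n=-\ell_{i,b_i^n}\to M_i .
\]
The set $Q_n=\theta^{-1}(\prod_i[a_i^n,b_i^n])$ is compact. It is the intersection of $K$ with the polyhedron defined by $L_i^n\ge0$, $M_i^n\ge0$, $i=1,\dots,d$. Thus it is a nonempty, closed and relatively open subset of this polyhedron, and so is equal to it.

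The faces of $Q_n$ are obtained by turning some of the inequalities into equations, so $\theta$ maps them bijectively onto the faces of the box $\prod_i[a_i^n,b_i^n]$. Hence $Q_n$ is a combinatorial cube, in which $L_i^n$ and $M_i^n$ define opposite facets. The sets $Q_n$ increase to $K$, which proves (c).

Now let $Q_n\to\bar K$ be any sequence of combinatorial cubes, with opposite facets defined by functions $L_i^n$, $M_i^n$ of norm $1$. Let $x_S^n$ and $w_S^n$ be as in Lemma 2, scaled so that $\sum_Sw_S^n=1$. Along a subsequence, all these objects converge, to limits $L_i$, $M_i$, $x_S\in\bar K$ and $w_S\ge0$, with $\sum_Sw_S=1$. It will be shown that (i)--(iii) hold for these limits. This gives (b), and when applied to the cubes constructed above, it gives the remaining claims.

The functions $L_i$ and $M_i$ are nonnegative on $\bar K$ and are not identically zero, so they are positive on $K$. Put $\rho=(L_1/M_1,\dots,L_d/M_d)$, and define $X(r)$ by (\ref{X}) with the limiting points and weights. Its denominator is positive for all $r\in(0,\infty)^d$. Passing to the limit in Lemma 2 gives
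\begin{equation}\label{lim1}
L_i(X(r))=r_iM_i(X(r)),\qquad r\in(0,\infty)^d .
\end{equation}
Every $x\in K$ is interior to $Q_n$ for large $n$. Apply Lemma 2 to $Q_n$ with $r_i=L_i^n(x)/M_i^n(x)$, and let $n\to\infty$, to obtain
\begin{equation}\label{lim2}
x=X(\rho(x)),\qquad x\in K .
\end{equation}

By (\ref{lim2}), $\bar K$ is the convex hull of those $x_S$ for which $w_S>0$. At each $x_S$, either $L_i$ or $M_i$ vanishes, so (ii) holds. Every $X(r)$ is a convex combination of all these points with positive coefficients, so it lies in $K$. Then (\ref{lim1}) says that $\rho(X(r))=r$. Together with (\ref{lim2}), this proves (i).

Finally, let $x$ be in the relative interior of a facet. If all $L_i(x)$ and $M_i(x)$ were positive, (\ref{lim2}) would extend to $x$ by continuity and would give $x\in K$. So one of these functions vanishes at $x$. Its zero set in $\bar K$ is a proper face containing $x$, hence it is the given facet. \hfill\qed

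\textbf{Example 2.} Let $K$ consist of the collections of all $(k-1)$-dimensional marginals of positive distributions on a $2^k$ table, $k\geq 2$. Call a cell even or odd according to the parity of the number of variables taking their second category. Two tables have the same marginals exactly when they differ by a multiple of the vector which is $1$ in the even cells and $-1$ in the odd cells. Thus $d=2^k-2$.

For an even cell $s$ and an odd cell $t$, the sum $p(s)+p(t)$ is an affine function of the marginals. The tables with $p(s)=p(t)=0$ form a set of dimension $2^k-3$ and are determined by their marginals, so they give a facet of $\bar K$. This yields $4^{k-1}$ distinct facets, and
\[
4^{k-1}-2d=(2^{k-1}-2)^2 .
\]
For $k\ge3$, therefore, the information in the lower dimensional marginals has no CVI parameterization at all. \hfill\qed

The next result gives a local obstruction. It also gives an explicit criterion for simple polytopes, that is, for those in which each vertex lies on exactly $d$ facets.

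\textbf{Theorem 2.} If $K$ has a CVI parameterization, then so has the relative interior of every face of $\bar K$ of positive dimension. In particular, every two-dimensional face is a triangle or a quadrilateral. If $\bar K$ is a simple polytope, then $K$ has a CVI parameterization if and only if $\bar K$ is combinatorially equivalent to a product of simplices.

\textbf{Proof.} For the first claim, it is enough to treat a facet $F$ when $d\ge2$. By Theorem 1, after renaming the boundary forms, $F$ is the zero set of $L_1$. As $M_1$ is not proportional to $L_1$, it is positive on the relative interior of $F$. Each slice
\[
K_\varepsilon=\{x\in K:\ L_1(x)=\varepsilon M_1(x)\},\qquad\varepsilon>0,
\]
has the CVI parameterization $(L_i/M_i)_{i\ge2}$. So its closure is a limit of combinatorial $(d-1)$-cubes.

As $\varepsilon\to0$, these closures converge to $F$. Indeed, $L_1$ vanishes at every limit of points of the slices. Conversely, if $x$ is in the relative interior of $F$, then a segment from $x$ to a point of $K$ meets $K_\varepsilon$, for small $\varepsilon$, in a point tending to $x$. Project the slices onto the hyperplane of $F$ along a fixed transversal direction. For small $\varepsilon$, this is an affine isomorphism on each slice. Hence $F$ is a limit of combinatorial $(d-1)$-cubes, and Theorem 1 applies. The claim about two-dimensional faces follows from Theorem 1(iii).

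A simple polytope, all two-dimensional faces of which are triangles or quadrilaterals, is combinatorially equivalent to a product of simplices (Wiemeler, 2015; see also Yu and Masuda, 2021). This proves the ``only if'' part of the last claim.

For the ``if'' part, note that a polytope $P$ is of this combinatorial type exactly when it has the following description. It is defined by inequalities $f_t\ge0$, whose indices are divided into blocks $T_1,\dots,T_g$. It has one vertex for each choice of one index from every block, and exactly the chosen functions are positive at that vertex. Blocks of size one are allowed. Fix $t_h\in T_h$ for each $h$. It will be shown, by induction on the dimension, that the ratios $f_t/f_{t_h}$, $t\in T_h\setminus\{t_h\}$, map the relative interior of $P$ bijectively onto the positive orthant.

In dimension zero there is nothing to prove. Otherwise, suppose that $T_1$ contains $b=t_1$ and $a\ne b$, and let $c>0$. The function $f_a-cf_b$ is positive at the vertices choosing $a$, negative at those choosing $b$, and zero at the others. The vertices of the slice $P\cap\{f_a=cf_b\}$ are these other vertices, together with one point on each edge joining a vertex choosing $a$ to a vertex choosing $b$. The two ends of such an edge make the same choices in all other blocks. So the slice has the above description, with $a$ deleted from $T_1$, and the induction hypothesis applies to it for every $c$.

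The resulting continuous bijection is a homeomorphism by invariance of domain, and its components are ratio parameters. \hfill\qed

\textbf{Example 3.} Let $K$ be the set of positive $I\times J$ tables with given marginals, where $I\ge2$ and $J\ge3$. Here only the association varies. Take the marginals of the table with entries $1$ in the first row, the first column and the upper left $2\times3$ block, and entries $0$ elsewhere. (Division by the total plays no role.)

Consider the face of $\bar K$ on which the latter entries are zero. On this face, the entries outside the block are fixed, and the block has row sums $3,3$ and column sums $2,2,2$. So the face is the hexagon $\{x\in[0,2]^3:x_1+x_2+x_3=3\}$. It remains a hexagon for all nearby marginals. Thus, for every two-way table larger than $2\times2$, there is an open set of marginals for which the association has no CVI parameterization, even with the marginals held fixed. \hfill\qed

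The rest of this section describes the CVI parameterizations of unrestricted tables. Let the set $T$ of cells be divided into blocks $T_1,\dots,T_g$, and let
\begin{equation}\label{model}
K=\Big\{p>0:\ \sum_{t\in T_h}p(t)=1,\ h=1,\dots,g\Big\},\qquad d=|T|-g .
\end{equation}
For $g=1$, these are the joint distributions. For $g>1$, they are the conditional distributions in $g$ groups.

For every block, choose a rooted binary tree whose leaves are the cells of the block. Altogether, these trees have $d$ inner nodes. For each inner node $i$, choose two nonzero linear combinations $L_i$ and $M_i$ of the $p(t)$, with nonnegative coefficients. The first may involve only cells below one child of $i$, and the second only cells below the other child. Such a collection of $d$ pairs is called a \emph{tree system}.

\textbf{Example 4.} For five cells and the tree $(((1,2),3),(4,5))$, the ratios
\[
\frac{p_1}{p_2},\qquad\frac{p_1+2p_2}{p_3},\qquad\frac{p_4}{p_5},\qquad\frac{p_2+p_3}{p_5}
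\]
come from a tree system. So do the baseline-category odds, the adjacent-category odds and the continuation ratios. For a $2^k$ table, the root may separate the even cells from the odd cells, with $L$ and $M$ their total probabilities. Then $L/M$ is an increasing function of the contrast of Rudas (2015). \hfill\qed

The sign patterns of tree systems for a single block are known as $S$-matrices in the theory of sign-solvable linear systems (Gorman, 1964; Klee, 1987). The merging of two cells in the next proof parallels the recursion used there. The point of the theorem is that Properties 1 and 2 alone force this structure.

\textbf{Theorem 3.} Let $K$ be the model (\ref{model}).

(i) The ratios $L_i/M_i$ of a tree system form a CVI parameterization.

(ii) Any boundary forms of any CVI parameterization are a tree system.

(iii) The CVI parameterizations consisting of ratio parameters are exactly those obtained from the ratios of a tree system by strictly monotone continuous transformations of the components.

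\textbf{Proof.} For (i), proceed from the leaves towards the roots. Suppose that the conditional distributions on the cells below each of the two children of node $i$ are given. Then $L_i/M_i$ is a known positive multiple of the ratio of the total probabilities below the two children. So its value may be chosen freely, and it determines the conditional distribution on the cells below $i$. This constructs a continuous inverse on $(0,\infty)^d$.

For (ii), by Theorem 1(i), it suffices to prove the following. If the affine functions $L_i,M_i$ are positive on $K$, and their ratios map $K$ homeomorphically onto $(0,\infty)^d$, then they are a tree system. Such functions are the boundary forms of their ratios, so Theorem 1 applies to them. The proof is by induction on $d$. Blocks of size one are allowed, and the case $d=0$ is trivial.

Any affine function on $K$ can be written as $\sum_tc(t)p(t)$, and its minimum on $\bar K$ is the sum over the blocks of the smallest coefficients. If this minimum is zero, the function has a unique \emph{normal form}, in which the smallest coefficient in every block is zero. This applies to $L_i$ and $M_i$, because they are bounded and their ratio takes all positive values. The functions of a tree system are in normal form.

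Let $d\ge1$. The polytope $\bar K$ has a facet $\{p(t)=0\}$ for each cell $t$ in a block of size at least two, so it has more than $d$ facets. By Theorem 1(iii), there is an index, say $d$, for which both $L_d$ and $M_d$ define facets. Thus $L_d$ and $M_d$ are positive multiples of $p(a)$ and $p(b)$, for two different cells $a$ and $b$. These cells are in the same block. Otherwise, there would be a vertex with $p(a)=p(b)=1$, contrary to Theorem 1(ii).

On the slice $L_d=M_d$, one has $p(a)=\lambda\,(p(a)+p(b))$ for a fixed $0<\lambda<1$. The slice is therefore the model (\ref{model}) with $a$ and $b$ merged into one cell. The first $d-1$ ratios map it homeomorphically onto $(0,\infty)^{d-1}$. By induction, the restrictions of $L_i,M_i$, $i<d$, to the slice are a tree system.

Restricting a normal form with coefficients $c(t)$ gives the merged cell the coefficient $\lambda c(a)+(1-\lambda)c(b)$ and leaves the other coefficients unchanged. The result has nonnegative coefficients, and here its minimum on the closed slice is zero, so it is again a normal form. Consequently, if $L_i$ or $M_i$ involves $a$ or $b$, then its restriction involves the merged cell. Replace the leaf of the merged cell by an inner node $d$ with children $a$ and $b$. This gives the required trees.

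For (iii), the functions $\ell_{i,t}$ of a ratio parameter $\theta_i$ lie in a two-dimensional linear space. This space contains the boundary forms, which span it because $L_i/M_i$ is not constant. So $\theta_i$ and $L_i/M_i$ have the same level sets, and each is a strictly monotone continuous function of the other. Now (i) and (ii) give the claim. \hfill\qed

The following consequences do not assume that the parameters are ratios.

\textbf{Corollary 1.} Consider a CVI parameterization of the model (\ref{model}).

(a) If $g=1$, then at most one component is a function of a single linear combination of the cell probabilities. In particular, two marginal probabilities, or two linear contrasts, cannot both be components.

(b) If $g=1$ and the table is formed by variables with at least two categories each, then at least $|T|/2$ of the $|T|-1$ components are not functions of any proper marginal table.

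(c) For a binary response in two groups, neither the relative risk nor the risk difference is a component.

\textbf{Proof.} (a) If $\theta_i$ is a function of $\sum_tu(t)p(t)$, then its boundary forms have the coefficients $u(t)-\min u$ and $\max u-u(t)$. Together they involve every cell, so $i$ is the root.

(b) Suppose that $\theta_i$ is a function of a marginal table which omits the variable $V$. Then each $\ell_{i,t}$ has equal coefficients in cells differing only in $V$, and so do the boundary forms. Hence these forms define no facet. By Theorem 1(iii), the $|T|$ facets require at least $|T|/2$ other components.

(c) Let $p$ and $q$ be the two distributions. The boundary forms of $q_1/p_1$ are $q_1$ and $p_1$, and those of $q_1-p_1$ are $q_1+p_2$ and $q_2+p_1$. In a tree system, the two forms of a parameter involve only one and the same block. \hfill\qed

For a $2^k$ table, the bound in (b) is attained by the conditional probabilities of each variable given the preceding ones.

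\section{Parameters of treatment effect}

Let $\Delta$ be the set of positive distributions on the categories $1,\dots,m$, where $m\ge2$, and let $K=\Delta\times\Delta$. A point $(p,q)$ consists of the distribution $p$ of the response under control, called the baseline, and its distribution $q$ under treatment. By Theorem 3, no ratio parameter in a CVI parameterization of $K$ compares the two groups. Parameters which are not ratios can do so, and those with the following property will now be found.

\textbf{Property 3.} The parameters $\theta=(\theta_1,\dots,\theta_{m-1})$ satisfy $\theta(p,p)=0$ for all $p$. Moreover, there is a product $J$ of open intervals such that, for every $p$, the map $q\mapsto\theta(p,q)$ is a homeomorphism of $\Delta$ onto $J$. \hfill\qed

Thus the effect parameters are variation independent of each other and of the baseline, and together with the baseline they determine $q$.

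\textbf{Example 5.} For ordered categories, put $\phi_j=\sum_{i>j}(q_i-p_i)$ and
\begin{equation}\label{ordinal}
\theta_j=\begin{cases}\phi_j/q_j&\text{if }\phi_j\ge0,\\ \phi_j/q_{j+1}&\text{if }\phi_j\le0,\end{cases}\qquad j=1,\dots,m-1 .
\end{equation}
The numerator is the net probability which the treatment moves upwards across the $j$th cut point. The denominator is the probability, under treatment, of the adjacent category from which this flow comes. It will be seen that these parameters have Properties 1 and 3, with $J=\mathbb R^{m-1}$. For $m=2$, formula (\ref{ordinal}) is a monotone transformation of the switch relative risk. \hfill\qed

The general solution has a similar form. Let $G$ be a tree whose vertices are the $m$ categories. For neighbours $a$ and $b$, let $S_{ab}$ be the set of categories on the side of $b$ when the edge between them is deleted, and put
\[
\phi_{ab}=\sum_{c\in S_{ab}}(q_c-p_c)=-\phi_{ba}.
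\]
Write $e_a$ for the unit vector of category $a$. Then
\begin{equation}\label{flow}
q-p=\sum\phi_{ab}\,(e_b-e_a),
\end{equation}
where every edge is taken once, and the coefficients in this expansion are unique.

For each ordered pair $(a,b)$ of neighbours, choose continuous nondecreasing functions $\alpha_{ab}$ and $\beta_{ab}$ on an interval $[0,\tau_{ab})$, where $0<\tau_{ab}\le\infty$, such that the following hold.

(R1) Both functions vanish at $0$, their sum is strictly increasing, and $\beta_{ab}(t)\to\infty$ as $t\to\tau_{ab}$.

(R2) If $a$ is a leaf of $G$, then $\alpha_{ab}=0$.

(R3) For every $a$ and all $t_b\in[0,\tau_{ab})$, one has $\sum_b\alpha_{ab}(t_b)<1$, the sum being over the neighbours $b$ of $a$.

\noindent Give each edge an orientation, and define the parameter of the oriented edge $(a,b)$ by
\begin{equation}\label{effect}
\theta_{ab}=\begin{cases}\phantom{-}t&\text{if }\phi_{ab}=\alpha_{ab}(t)\,p_a+\beta_{ab}(t)\,q_a,\\ -t&\text{if }\phi_{ba}=\alpha_{ba}(t)\,p_b+\beta_{ba}(t)\,q_b.\end{cases}
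\end{equation}
By (R1), the right hand sides of the two conditions increase continuously from $0$ to $\infty$, so $\theta_{ab}$ is well defined. Example 5 is the case when $G$ is the path $1,2,\dots,m$, with $\alpha=0$ and $\beta(t)=t$.

\textbf{Theorem 4.} A system of $m-1$ parameters on $\Delta\times\Delta$ has Property 3, with all components collapsible, if and only if it is given by (\ref{effect}) for some tree $G$ and some functions satisfying (R1)--(R3).

\textbf{Proof.} The ``if'' part is proved first. For $0\le t<\tau_{ab}$,
\begin{equation}\label{sign}
\sgn(\theta_{ab}-t)=\sgn\big(\phi_{ab}-\alpha_{ab}(t)p_a-\beta_{ab}(t)q_a\big),
\end{equation}
and a corresponding formula holds for negative values. So the sets $\{\theta_{ab}>c\}$ and $\{\theta_{ab}<c\}$ are open and convex, and the level sets are convex. Hence $\theta_{ab}$ is continuous and collapsible. It vanishes when $q=p$.

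Now fix $p$, and prescribe a value in $(-\tau_{ba},\tau_{ab})$ for every $\theta_{ab}$. Draw an arrow $a\to b$ if this value is positive, and $b\to a$ if it is negative. Evaluate the functions $\alpha$ and $\beta$ of each arrow at the absolute value prescribed for its edge. By (\ref{flow}), $q$ gives the prescribed values if and only if, for every $a$,
\begin{equation}\label{solve}
\Big(1+\sum_{b:\,a\to b}\beta_{ab}\Big)q_a=\Big(1-\sum_{b:\,a\to b}\alpha_{ab}\Big)p_a+\sum_{c:\,c\to a}(\alpha_{ca}p_c+\beta_{ca}q_c).
\end{equation}
The arrows form no cycle, so these equations can be solved one after the other. The solution is unique, and it is positive by (R3). Adding the equations shows that its entries sum to $1$. The coefficients of the system depend continuously on the prescribed values, hence so does the solution. This proves Property 3.

For the ``only if'' part, the tree is found first, and the functions afterwards. By Property 3, each $\theta_i$ is an open map, so Lemma 1 applies. The function $\phi_i=\ell_{i,0}$ vanishes when $q=p$, so it is a linear function of $q-p$. For fixed $p$, the only common zero of $\phi_1,\dots,\phi_{m-1}$ in $\Delta$ is $q=p$. So these functions are the coordinates of $q-p$ in some basis $z_1,\dots,z_{m-1}$ of the space of vectors with sum zero.

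Fix $i$ and a positive value $t$ of $\theta_i$. The set $\{\ell_{i,t}\ge0\}\cap\bar K$ is the closure of $\{\theta_i>t\}$, so $\phi_i\ge0$ on it. By Farkas' lemma, there are $\gamma\ge0$ and coefficients $\alpha_c,\beta_c\ge0$ such that
\[
\phi_i-\gamma\,\ell_{i,t}=D,\qquad\text{where }D(p,q)=\sum_c(\alpha_cp_c+\beta_cq_c).
\]
Here $\gamma>0$, because $\phi_i$ takes negative values. Also $D\ne0$, because the level sets of $0$ and $t$ are different. Thus $\sgn(\theta_i-t)=\sgn(\phi_i-D)$.

By Property 3, for every $p$ there is a $q\in\Delta$ with $\theta_i=t$ and all other components zero. For this $q$,
\[
q=p+xz_i,\qquad x=D(p,q)>0 .
\]
Let $a$ be any category with $z_i(a)<0$. As $q_a>0$, one has $x<p_a/|z_i(a)|$. Let $p$ tend to a distribution $p^*$ whose only zero entry is $p^*_a$. Then $x\to0$ and $q\to p^*$, so $D(p^*,p^*)=0$. Therefore $\alpha_c=\beta_c=0$ for all $c\ne a$. Since $D\ne0$, there is only one such category $a$.

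The same argument for negative values of $\theta_i$ shows that $z_i$ has only one positive entry, in category $b$, say, and that the corresponding functions $D$ involve only $p_b$ and $q_b$. After rescaling $\phi_i$, one has $z_i=e_b-e_a$. The $m-1$ vectors $z_i$ are linearly independent, so their pairs $(a,b)$ are the edges of a tree $G$. By (\ref{flow}), $\phi_i=\phi_{ab}$. This establishes (\ref{sign}) for $\theta_i$ and each of its positive values $t$, with nonnegative numbers $\alpha(t)$ and $\beta(t)$ which are not both zero. Negative values are treated in the same way, so it remains to check (R1)--(R3).

Suppose that $a$ is a leaf. Then $\phi_{ab}=p_a-q_a$, and the function on the right of (\ref{sign}) is $(1-\alpha)p_a-(1+\beta)q_a$. It takes positive values, so $\alpha<1$. Dividing it by $1-\alpha$ gives a representation with $\alpha=0$, as required in (R2). Then $\sgn(\theta_i-t)=\sgn(\phi_{ab}/q_a-\beta(t))$. As $\phi_{ab}/q_a$ takes all positive values, $\beta$ is strictly increasing, with range $(0,\infty)$.

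Suppose that $a$ is not a leaf, so that there is another category on its side of the edge. Then $(\phi_{ab},p_a,q_a)$ takes every value $(y,u,v)$ with $0<y<1/2$ and $0<u,v<1/4$. To see this, give the side of $a$ the probabilities $1/4+y$ under $p$ and $1/4$ under $q$. For $t<t'$ and small $u,v>0$, choose $y=\alpha(t')u+\beta(t')v$. At such a point $\theta_i=t'>t$, so
\[
\alpha(t')u+\beta(t')v>\alpha(t)u+\beta(t)v .
\]
By homogeneity, this holds for all $u,v>0$. Hence $\alpha$ and $\beta$ are nondecreasing, and their sum is strictly increasing. Taking $u=v$ and varying $y/u$ shows that the range of $\alpha+\beta$ is $(0,\infty)$.

In both cases, $\alpha+\beta$ is continuous and tends to $0$ and $\infty$ at the ends of its domain. Two nondecreasing functions with a continuous sum are continuous. Put $\alpha(0)=\beta(0)=0$.

Finally, fix $a$ and values $t_b$ for its neighbours. By Property 3, there is a point $(p,q)$ at which the parameters of the edges at $a$ have the absolute values $t_b$, with every arrow pointing away from $a$. Equation (\ref{solve}) for $a$ then reads
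\[
\Big(1+\sum_b\beta_{ab}(t_b)\Big)q_a=\Big(1-\sum_b\alpha_{ab}(t_b)\Big)p_a ,
\]
which gives (R3). In particular, each $\alpha_{ab}$ is bounded, so $\beta_{ab}$ tends to infinity. This completes (R1). \hfill\qed

\textbf{Corollary 2.} Let $\theta$ have Property 3, with all components collapsible.

(a) Suppose that all components are nonnegative exactly when $q$ is stochastically at least as large as $p$. Then $G$ is the path $1,2,\dots,m$. If, in addition, each component is a ratio parameter on each side of its zero set, then $\theta$ is (\ref{ordinal}), up to the order of the components and increasing transformations of them.

(b) There are baselines $p$ for which $q\mapsto\theta(p,q)$ does not have a nonsingular derivative at $q=p$.

\textbf{Proof.} (a) All components are nonnegative exactly when $q-p$ is in the cone spanned by the $z_i$. Stochastic ordering means that $q-p$ is in the cone spanned by the vectors $e_{j+1}-e_j$. The two cones have the same extreme rays, so $G$ is the path, oriented upwards.

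If a component is a ratio parameter on one side, then the affine functions in (\ref{sign}) for that side lie in a two-dimensional space, which contains their limit $\phi_{ab}$. When $a$ is not a leaf, $\phi_{ab}$, $p_a$ and $q_a$ are linearly independent, so the points $(\alpha(t),\beta(t))$ lie on one ray from the origin. Since $\alpha$ is bounded and $\beta$ is not, $\alpha=0$. When $a$ is a leaf, this holds by (R2). The only remaining freedom is the choice of the increasing functions $\beta$.

(b) On the line $q=p+x(e_b-e_a)$, all components other than $\theta_{ab}$ vanish. By (\ref{effect}), $\theta_{ab}$ is a fixed function of $x/p_a$ for $x>0$, and a fixed function of $x/p_b$ for $x<0$. If the derivative existed and were nonsingular for all $p$, there would be nonzero constants $c$ and $c'$ with $c/p_a=c'/p_b$ for all $p$. This is impossible. \hfill\qed

\section{Discussion}

The conflict observed by Rudas (2015), between avoiding Simpson's paradox and separating association from the marginals, is part of a general pattern. Collapsibility and variation independence can be combined, but only in models whose closure is a combinatorial cube or a limit of such cubes. The unrestricted table is one of these models. The set of compatible $(k-1)$-way marginals of $k\ge3$ binary variables is not.

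For the unrestricted table, the linear contrast can be completed to a CVI parameterization, as Example 4 shows. By Corollary 1, the other parameters cannot include a marginal probability. For a joint distribution, at least half of them must depend on the whole table. These restrictions hold for all continuous parameters, so they cannot be removed by a more ingenious choice of formulas.

For treatment effects, the conclusion is more constructive. The parameters (\ref{ordinal}) may be given arbitrary real values, for example by linear predictors. For any positive baseline, the recursion (\ref{solve}) then returns a positive distribution. When strata are pooled with the same weights in both groups, each pooled parameter lies between its smallest and largest values in the strata.

Setting all $\theta_j$ equal gives a one-parameter model for an ordinal response which, unlike the proportional odds model, is preserved by such pooling. If the common value is $t\ge0$, then $q$ is the distribution of $\min(Y+N,m)$. Here $Y$ has the distribution $p$, and $N$ is independent of it, with $P(N=n)=t^n/(1+t)^{n+1}$ for $n\ge0$. The price is a lack of smoothness where the effect changes direction, and Corollary 2(b) shows that this price cannot be avoided under Properties 1 and 3.

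The results have some limits. They concern convex models and require each real component to be collapsible separately. For parameters which are not ratios, Theorem 3 determines the structure of the limiting level sets, but not the shape of all the others. Such parameterizations do exist, as (\ref{ordinal}) shows, and they have been listed completely here only in the setting of Theorem 4. Estimation and testing have not been considered.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}

\item Bergsma, W. P. and Rudas, T. (2002). Marginal models for categorical data. \emph{Annals of Statistics}, 30, 140--159.

\item Dekel, E. (1986). An axiomatic characterization of preferences under uncertainty: weakening the independence axiom. \emph{Journal of Economic Theory}, 40, 304--318.

\item Gorman, W. M. (1964). More scope for qualitative economics. \emph{Review of Economic Studies}, 31, 65--68.

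\item Greenland, S., Robins, J. M. and Pearl, J. (1999). Confounding and collapsibility in causal inference. \emph{Statistical Science}, 14, 29--46.

\item Huitfeldt, A., Fox, M. P., Murray, E. J., Hr\'objartsson, A. and Daniel, R. M. (2022). Shall we count the living or the dead? arXiv:2106.06316.

\item Kenah, E. (2025). Rothman diagrams: the geometry of association measure modification and collapsibility. arXiv:2506.23927.

\item Klee, V. (1987). Recursive structure of $S$-matrices and an $O(m^2)$ algorithm for recognizing strong sign solvability. \emph{Linear Algebra and its Applications}, 96, 233--247.

\item Richardson, T. S., Robins, J. M. and Wang, L. (2017). On modeling and estimation for the relative risk and risk difference. \emph{Journal of the American Statistical Association}, 112, 1121--1130.

\item Rudas, T. (2015). Directionally collapsible parameterizations of multivariate binary distributions. \emph{Statistical Methodology}, 27, 132--145. arXiv:1408.2489.

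\item van der Laan, M. J., Hubbard, A. and Jewell, N. P. (2007). Estimation of treatment effects in randomized trials with non-compliance and a dichotomous outcome. \emph{Journal of the Royal Statistical Society, Series B}, 69, 463--482.

\item Whittemore, A. S. (1978). Collapsibility of multidimensional contingency tables. \emph{Journal of the Royal Statistical Society, Series B}, 40, 328--340.

\item Wiemeler, M. (2015). Torus manifolds and non-negative curvature. \emph{Journal of the London Mathematical Society}, 91, 667--692.

\item Yu, L. and Masuda, M. (2021). On descriptions of products of simplices. \emph{Chinese Annals of Mathematics, Series B}, 42, 777--790.

\end{list}

\end{document}
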